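# Reversible Markov decision processes and the Krylov–Safonov estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite Markov decision problem in which every stationary strategy gives a lazy, irreducible, reversible chain, and ratios of stationary probabilities change by at most a factor $\kappa$ between stationary strategies. Start the chain in equilibrium and control it in any way. We show that the density of its law has a second moment and a negative moment, averaged over any horizon, that are bounded in terms of $\kappa$ alone. This is false without reversibility. We also show that every time-dependent Markov strategy forgets the initial state within $C(\kappa)$ times the mixing time of any one stationary strategy. Finally, for lazy, uniformly elliptic, reversible walks on graphs with volume doubling and a local heat kernel lower bound, we prove the parabolic Harnack inequality when the speed is multiplied by any function of space and time with values in $[1/\kappa,1]$.

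## 1 Introduction

We study the finite time behavior of Markov decision processes that are reversible under every stationary strategy. These were introduced by Cogill and Peng [CP13]. Anantharam [A22] determined their structure and suggested that the Gaussian free field should shed light on how reward accrues over a finite horizon. Optimal strategies for a finite horizon depend on time, however, and the controlled chain then has in general neither an invariant distribution nor any reversibility.

Our main result is that, for lazy problems whose stationary distributions are comparable, reversibility still restricts *every* strategy. Starting from equilibrium, a controller can neither keep the chain in a small moving set nor keep it out of a moving set of positive density. In $\mathbb R^d$ such statements are the estimates of Krylov and Safonov [KS80], whose proofs use Euclidean geometry. Here there is no geometric assumption, and the constants do not depend on the number of states.

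We give two applications, to loss of memory and to the parabolic Harnack inequality. The proofs rest on the structure theorem of [A22] and on using the covariance of the Gaussian free field as a Lyapunov function for two controlled copies of the chain.

## 2 Setup

Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions, with $|\mathcal X|\ge2$. Let $P(u)=[p_{ij}(u)]$ be the transition probability matrix (TPM) of action $u$. Write $\mathcal M$ for the set of stationary randomized strategies. In a *reversible Markov decision problem* (RMDP), the TPM $P(\mu)$ is irreducible and reversible for every $\mu\in\mathcal M$. Its stationary distribution is denoted by $\pi(\mu)$.

**Throughout, RMDPs are lazy**, i.e. $p_{ii}(u)\ge\frac12$. The *spread* of an RMDP is the least $\kappa\ge1$ such that
$$\frac{\pi_i(\mu)}{\pi_j(\mu)}\le\kappa\,\frac{\pi_i(\mu')}{\pi_j(\mu')}\qquad\text{for all } i,j\in\mathcal X,\ \mu,\mu'\in\mathcal M. \tag{1}$$
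In particular, $\pi_i(\mu)\le\kappa\pi_i(\mu')$.

A *strategy* may be randomized and may depend on the whole past. A *Markov strategy* is a sequence $(\mu_t)_{t\ge0}$ in $\mathcal M$. For a given initial law, the laws of the individual states $X_t$ under any strategy are also those under some Markov strategy [DS66]: take $\mu_t(\cdot|i)$ to be the law of the action given $X_t=i$.

We use two known results. The first is [A22, Lemma 2 and Thm. 2]. Every RMDP has a connected *canonical graph* such that, for $i\ne j$ and all $u$, $p_{ij}(u)>0$ iff $(i,j)$ is an edge. For each block (maximal biconnected subgraph) $B$ there are an irreducible reversible TPM $P^{(0)}(B)$ on $B$, with zero diagonal, and numbers $\tau_i(u,B)>0$, such that
$$p_{ij}(u)=\tau_i(u,B)\,p^{(0)}_{ij}(B)\qquad\text{for distinct } i,j\in B. \tag{2}$$

The second is Hopf's maximal inequality [K85, Sec. 1.6]. Let $Q$ be a positive linear contraction of both $L^1(\nu)$ and $L^\infty(\nu)$, where $\nu$ is $\sigma$-finite. For $f\ge0$ put $f^*=\sup_n\frac1n\sum_{k<n}Q^kf$. Then
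$$\nu(f^*\ge a)\le a^{-1}\|f\|_1\quad(a>0),\qquad \|f^*\|_2\le2\|f\|_2. \tag{3}$$

Time intervals consist of integers. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Initial results

The reader may keep the following example in mind.

**Example 1.** Let $P^{(0)}$ be any irreducible reversible TPM with zero diagonal, such as the jump chain of a Metropolis–Hastings algorithm. Let $p_{ij}(u)=\rho(i,u)p^{(0)}_{ij}$ for $j\neq i$, where $0<a\le\rho(i,u)\le b\le\frac12$. This is an RMDP with $\kappa\le(b/a)^2$. By (2), every RMDP with a biconnected canonical graph is such a *speed control* problem. ■

In a general RMDP the controller can also choose between blocks. The next lemma, proved in Appendix A, shows that a fixed reversible chain can still be found inside every controlled trajectory.

**Lemma 1.** For an RMDP with spread $\kappa$ there are a probability distribution $\pi$ and a TPM $K$, reversible with respect to $\pi$, such that:

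(a) $\kappa^{-1}\le\pi_i(\mu)/\pi_i\le\kappa$ for all $\mu$, and $K_{ij}/(2\kappa)\le p_{ij}(u)\le\kappa K_{ij}/2$ for all $u$ and $i\ne j$.

Under any strategy one can, using extra randomness, designate some transitions as *ticks* so that:

(b) The first tick starts at $X_0$, and each later tick starts where the previous one ended. Given the past, the transition at time $t$ is a tick with probability at most $\frac12$. Given also that it is a tick, $X_{t+1}$ has law $K(X_t,\cdot)$.

(c) $\mathbb P(X_t=j,\text{ tick at time }t)\ge\mathbb P(X_t=j)/(2\kappa)$ for all $t$ and $j$. ■

From now on $\pi$ and $K$ are as in Lemma 1, and
$$\delta:=\frac1{64\kappa^2}.$$
For $S\subset\mathbb Z\times\mathcal X$ put $|S|=\sum_{(t,i)\in S}\pi_i$. Inner products and norms on $\mathbb Z\times\mathcal X$ refer to this measure.

The occupation measures of all strategies share a substantial symmetric part. The proof is in Appendix B.

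**Lemma 2.** For each integer $\ell\ge1$ there is a symmetric function $g_\ell\ge0$ on $\mathcal X\times\mathcal X$ such that, for every strategy and all $i,j$,
$$\sum_{t<\ell}\mathbb P_i(X_t=j)\ge g_\ell(i,j)\pi_j,\qquad\sum_{k}g_\ell(i,k)\pi_k\ge\delta\ell.\qquad\blacksquare$$

## 4 The Gaussian free field and collisions

For $s>0$ let $G_s=((1+1/s)I-K)^{-1}$ and $\Gamma_s(i,j)=G_s(i,j)/\pi_j$. Then $\Gamma_s$ is the covariance of the massive Gaussian free field with conductances $\pi_iK_{ij}$ and masses $\pi_i/s$. The matrix $G_s/s$ is an average of the powers of $K$ with decreasing weights, and hence an average of their Cesàro means.

This covariance bounds the collisions of two chains, however they are controlled. The proof is in Appendix C.

**Lemma 3.** Let $X,X'$ be independent chains under arbitrary strategies, started from $i,i'$ at times $t_0,t_0'\ge0$. For all $n\ge1$ and $s>0$,
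$$\sum_{t_0\vee t_0'\le t<n}\ \sum_j\frac{\mathbb P(X_t=j)\,\mathbb P(X'_t=j)}{\pi_j}\le4\kappa^2e^{n/s}\,\Gamma_s(i,i').\qquad\blacksquare$$

A potential function for two reversible walks with an adversarial schedule was used by Coppersmith, Tetali and Winkler [CTW93]. For speed control, the resulting $L^2$ bound is a counterpart of the duality lemma of Pierre and Schmitt [PS97] for reaction–diffusion systems.

We need a version that treats all time scales at once. Its proof, in Appendix D, follows the classical $TT^*$ method for maximal inequalities.

**Lemma 4.** Fix a Markov strategy. Let $E$ be a finite disjoint union of sets $I_k\times\{i_k\}$, where $I_k\subset[0,\infty)$ is an interval with $\ell_k$ points, and let $t_k\in I_k$. For every finite $S\subset\mathbb Z\times\mathcal X$,
$$\sum_k\pi_{i_k}\sum_{t_k\le t<t_k+\ell_k}\mathbb P\big((t,X_t)\in S\mid X_{t_k}=i_k\big)\le C\kappa^2\sqrt{|E|\,|S|}.\qquad\blacksquare$$

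## 5 A Krylov–Safonov estimate for reversible Markov decision problems

Our main theorem says that the law of the chain at individual times is rarely much smaller than its time averages. The proof is in Appendix E.

**Theorem 1.** There is an absolute constant $c_0>0$ such that the following holds for every lazy RMDP with spread at most $\kappa$, with $\alpha=c_0\kappa^{-14}$. Let $(\mu_t)$ be a Markov strategy, and let $\nu_0,\dots,\nu_{T-1}$ be nonnegative measures on $\mathcal X$ with $\nu_{t+1}\ge\nu_tP(\mu_t)$. Put
$$m_t(i)=\frac{\nu_t(i)}{\pi_i},\qquad\underline m_t(i)=\min_{t<\ell\le T}\frac1\ell\sum_{r<\ell}m_r(i).$$
Then, for every $\varepsilon>0$,
$$\sum_{t<T}\sum_i\pi_i\,(m_t(i)\vee\varepsilon)^{-\alpha}\le2\sum_{t<T}\sum_i\pi_i\,(\underline m_t(i)\vee\varepsilon)^{-\alpha}.\qquad\blacksquare\tag{4}$$

One consequence will be used twice. Suppose that $\ell\le T$, and that $\sum_{t<\ell}m_t(j)\ge bT$ for all $j$ outside a set $N$. Then $\underline m_t(j)\ge b$ for $t\ge\ell$ and $j\notin N$, so (4) gives
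$$\frac{|\{m\le\varepsilon\}|}{T}\le2\Big(\frac\ell T+\pi(N)+(\varepsilon/b)^\alpha\Big).\tag{5}$$

For a chain started in equilibrium we obtain bounds on both sides. The proof is in Appendix F.

**Theorem 2.** Consider a lazy RMDP with spread $\kappa$, and let $\alpha$ be as above. Start the chain from $\pi^0=\pi(\mu^0)$, for some $\mu^0\in\mathcal M$, and use any strategy. Put $d_t(i)=\mathbb P(X_t=i)/\pi^0_i$. For every $T\ge1$,
$$\frac1T\sum_{t<T}\sum_i\pi^0_i\,d_t(i)^2\le11\kappa^4,\qquad\frac1T\sum_{t<T}\sum_i\pi^0_i\,d_t(i)^{-\alpha}\le3\kappa.\tag{6}$$
Consequently, for rewards $f_t(i)\in[0,1]$ with equilibrium average $\bar f=\frac1T\sum_{t<T}\sum_i\pi^0_if_t(i)$,
$$\bar f\,\Big(\frac{\bar f}{3\kappa}\Big)^{1/\alpha}\le\frac1T\,\mathbb E\sum_{t<T}f_t(X_t)\le\big(11\kappa^4\bar f\big)^{1/2}.\qquad\blacksquare\tag{7}$$

Estimates of this kind are known for uniformly elliptic nondivergence equations on $\mathbb R^d$ [KS80, FS84, E00] and for balanced walks on $\mathbb Z^d$ [DG17], with constants that depend on $d$. Those results allow more general controls than speed control, but require Euclidean structure. Pointwise bounds should not be expected, since already on $\mathbb Z$ speed control can concentrate the law at a prescribed site and time [GPZ14]. We have not tried to optimize the exponent $14$.

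Reversibility cannot be dropped.

**Example 2.** On the cycle $\mathbb Z_N$, with $N$ even, let action $u\in\{\frac14,\frac12\}$ move from $i$ to $i+1$ with probability $u$ and otherwise stay put. Then (1) holds with $\kappa=4$, and a constant action mixes in $O(N^2)$ steps.

Choose actions so that $X_t-3t/8 \pmod N$ has drift $\frac18$ toward the nearer of $0$ and $N/2$. By the usual exponential supermartingale, its distance from these two points has a uniformly exponential tail after $CN$ steps. With $T=N^2$, the law therefore concentrates on a vanishing fraction of space-time, and both averages in (6) diverge as $N\to\infty$, for any fixed $\alpha>0$. Moreover, the chains started at $0$ and at $N/2$ remain distinguishable for $e^{cN}$ steps. ■

## 6 Loss of memory and value iteration

Saloff-Coste and Zúñiga [SZ10, Sec. 4] ask when the time that an inhomogeneous perturbation of a chain needs to forget its initial state is controlled by the mixing time of that chain. In general it is not, even for reversible birth and death kernels with comparable stationary distributions [H19]. For an RMDP it is, as the following theorem shows. The proof is in Appendix G.

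**Theorem 3.** For each $\kappa$ there is $C_\kappa<\infty$ with the following property. Consider a lazy RMDP with spread at most $\kappa$. Let $t_{\rm mix}$ be the total variation $\frac14$-mixing time of $P(\mu^0)$, for any one $\mu^0\in\mathcal M$.

(a) Under every Markov strategy, for all $i,i',t$,
$$\|\mathbb P_i(X_t\in\cdot)-\mathbb P_{i'}(X_t\in\cdot)\|_{TV}\le2e^{-t/(C_\kappa t_{\rm mix})}.$$

(b) For rewards $r(i,u)\in[0,1]$, let $V_n$ be the optimal $n$-step value and $\beta$ the optimal average reward. There is a solution $h$ of the average reward dynamic programming equation such that
$$\|V_n-n\beta-h\|_\infty\le C_\kappa t_{\rm mix}\,e^{-n/(C_\kappa t_{\rm mix})}\quad\text{for all } n\ge0.\qquad\blacksquare$$

The proof gives a constant $C_\kappa$ that is exponential in a power of $\kappa$. The closest general bounds that we know assume a common invariant distribution [SS21], monotone invariant measures [M24], or a pointwise comparison of the evolving laws with a fixed measure [SZ10]. Theorem 3 instead uses the fact that the matrices $P(\mu)$ stay reversible, with comparable stationary distributions, when their rows are recombined.

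## 7 The parabolic Harnack inequality

Theorem 1 can be localized, because it holds for all reversible chains with the same constants. In this section $P$ is a nearest neighbor TPM on an infinite connected graph, reversible with respect to a measure $\pi$. We assume that $p_{ii}\ge\frac12$ and that $p_{ij}\ge p_0>0$ on edges.

Write $B(x,R)$ for closed balls in the graph metric, and $P_B$ for the restriction of $P$ to $B\times B$. For some $w\ge2$, assume:

**(V)** $\pi(B(x,2R))\le C_V\pi(B(x,R))$ for all $x$ and $R\ge1$.

**(H)** For each $a\in(0,1)$ there are $c_a,R_a>0$ such that
$$P^n_{B(x,2R)}(i,j)\ge c_a\frac{\pi_j}{\pi(B(x,2R))}$$
whenever $R\ge R_a$, $\ aR^w\le n\le R^w/a$ and $i,j\in B(x,R)$.

These are standard consequences of two-sided Gaussian or sub-Gaussian heat kernel bounds [D99, B17]. They hold with $w=2$ for arbitrary uniformly elliptic conductances on $\mathbb Z^d$.

Let the speeds $\theta_t(i)\in[1/\kappa,1]$ be arbitrary, and consider
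$$v_t(i)=v_{t+1}(i)+\theta_t(i)\sum_jp_{ij}\big(v_{t+1}(j)-v_{t+1}(i)\big).\tag{8}$$
Value functions of speed control problems with terminal rewards satisfy such an equation. The following theorem is proved in Appendix H.

**Theorem 4.** Under the assumptions of this section there is a constant $C$, depending only on $\kappa,p_0,w$ and the constants in (V) and (H), such that the following holds. If $R\ge2$ and $v\ge0$ satisfies (8) for $0\le t<4R^w$ and $i\in B(x,12R)$, then
$$v_t(j)\le Cv_0(i)\qquad\text{for } i,j\in B(x,R),\quad R^w\le t\le2R^w.\qquad\blacksquare$$

Equation (8) is the discrete form of $p(t,x)\,\partial_tv=\operatorname{div}(a(x)\nabla v)$, with time reversed. If $a$ also depends on time, the Harnack inequality can fail [CS17]; see [HK16] for related examples on graphs. Dembo, Huang and Zheng [DHZ17] allow time-dependent conductances and prove the inequality in continuous time when the vertex weights are nondecreasing. In Theorem 4 the conductances between distinct vertices are fixed, but the vertex weights $\pi_i/\theta_t(i)$ need no monotonicity or regularity.

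## Appendix A: Proof of Lemma 1

Fix a root $o\in\mathcal X$. For $i\ne o$, the *parent block* $B_i$ is the block containing the first edge of every simple path from $i$ to $o$. The other blocks containing $i$ are its *child blocks*. All blocks containing $o$ are child blocks of $o$. Put $\theta_o(u)=\frac12$, and define
$$\theta_i(u)=\frac{\tau_i(u,B_i)}{2\max_v\tau_i(v,B_i)}\quad(i\ne o),\qquad k_i(B)=\min_u\frac{\tau_i(u,B)}{\theta_i(u)},\qquad\eta_i(u,B)=\frac{\theta_i(u)k_i(B)}{\tau_i(u,B)}.$$
Each of $2\theta_i(\cdot)$ and $\eta_i(\cdot,B)$ takes values in $(0,1]$ and equals $1$ for some action. Also $\eta_i(\cdot,B_i)\equiv1$. For $\mu\in\mathcal M$, average $\tau$ and $\theta$ over $\mu(\cdot|i)$ and define $\eta_i(\mu,B)$ by the same ratio.

Let $K_{ij}=k_i(B)p^{(0)}_{ij}(B)$ for distinct $i,j\in B$, and $K_{ij}=0$ if $i,j$ share no block. Using an action with $\theta_i(u)=\frac12$, laziness gives $\sum_Bk_i(B)\le1$. So we can complete $K$ to a TPM on the diagonal.

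Let $\psi(B)$ be the stationary distribution of $P^{(0)}(B)$. Working outward from $\tilde\pi_o=1$, define $\tilde\pi$ by requiring $\tilde\pi_ik_i(B)/\psi_i(B)$ to be constant on each block. Then $K$ is reversible with respect to $\tilde\pi$. Let $\pi$ be the normalization of $\tilde\pi$.

Each state $j$ is joined to $o$ by a unique sequence $o=a_0,B^1,a_1,\dots,B^d,a_d=j$, where $B^l$ is the parent block of $a_l$ and a child block of $a_{l-1}$. By (2) and detailed balance, $\pi_i(\mu)\tau_i(\mu,B)/\psi_i(B)$ is constant on each block. Multiplying along the sequence gives
$$\frac{\pi_j(\mu)}{\pi_o(\mu)}=\frac{\tilde\pi_j}{2\theta_j(\mu)\prod_{l=1}^d\eta_{a_{l-1}}(\mu,B^l)}.$$
The factors in the denominator involve distinct states, so some strategy makes all of them equal to $1$. Hence (1) gives
$$\kappa^{-1}\le2\theta_j(\mu)\prod_{l=1}^d\eta_{a_{l-1}}(\mu,B^l)\le1\qquad\text{for all }\mu\in\mathcal M.\tag{9}$$
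This proves the first part of (a). The second follows from $p_{ij}(u)=\theta_i(u)K_{ij}/\eta_i(u,B)$, since each factor in (9) is at least $1/\kappa$.

Given the trajectory of states and actions, *mark* each transition $(i,u,j)$ independently with probability $\theta_i(u)K_{ij}/p_{ij}(u)$. This equals $1$ for a move in the parent block and $\eta_i(u,B)$ for a move in a child block $B$. For $j=i$ it is at most $1$, by laziness.

An unmarked move from $i$ into a child block starts a *detour*, which ends on the next arrival at $i$. During the detour the chain stays in one component of the graph with $i$ removed, and that component does not contain $o$. In particular, a detour started inside another ends first. A *tick* is a marked transition made when no detour is in progress.

Between ticks the chain only holds or makes detours, so each tick starts where the last one ended. Given the past and the current state and action $(i,u)$, a marked transition to $j$ has probability $\theta_i(u)K_{ij}$. This proves (b).

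For (c), condition on the states and actions up to time $t$, with $X_t=j$. A detour in progress must have started at the last visit to some $a_{l-1}$, with a move into $B^l$. So there is a tick at time $t$ if all these moves, at most one for each $l$, and the transition at time $t$ are marked. They are made from distinct states. Applying (9) to a deterministic strategy that uses their actions shows that this has probability at least $1/(2\kappa)$. ■

## Appendix B: Proof of Lemma 2

For $\ell=1$ take $g_1(i,j)=1(i=j)/\pi_j$. For $\ell\ge2$ put $A=16\kappa$, $s=\ell/A$ and $q=s/(1+s)$.

Let $V_i>0$ be the minimum over strategies of $\mathbb E_i\sum_tq^t1(X_t=o)$. It is attained for all $i$ by a stationary strategy $\mu^*$. By the Bellman equation,
$$q^tV(X_t)+\sum_{r<t}q^r1(X_r=o)$$
is a bounded submartingale under every strategy, and a martingale under $\mu^*$.

Start from $i$, and let $W\ge1$ be the time at which the first tick is completed, with $q^\infty=0$. If $i\ne o$, the chain does not visit $o$ before $W$. If $i=o$, each visit to $o$ produces a tick with probability $\frac12$, so that $\mathbb E\sum_{t<W}q^t1(X_t=o)=(2/q)\,\mathbb Eq^W$. Optional stopping and Lemma 1(b) give
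$$\mathbb E_iq^W\ge e_i:=\frac{V_i}{(KV)_i+(2/q)1(i=o)},$$
with equality under $\mu^*$. In particular $e_i\le q$. The same holds conditionally on the past after each tick.

Number the ticks from $0$. Let tick $n$ start at $Y_n$ and be completed at time $T_n$. For a path $\omega=(\omega_0,\dots,\omega_n)$ put $K(\omega)=\prod_{k<n}K_{\omega_k\omega_{k+1}}$ and $e(\omega)=\prod_{k\le n}e_{\omega_k}$. Iterating the last inequality gives
$$\mathbb E_{\omega_0}\big[q^{T_n};\,(Y_0,\dots,Y_n)=\omega\big]\ge K(\omega)e(\omega),\tag{10}$$
with equality under $\mu^*$. The path $\omega$ has probability at most $K(\omega)$, and $q^{T_n}\le1(T_n\le\ell)+q^\ell$. Therefore
$$\mathbb P_{\omega_0}\big(T_n\le\ell,\ (Y_0,\dots,Y_n)=\omega\big)\ge K(\omega)\,(e(\omega)-q^\ell)_+.$$
Define
$$g_\ell(i,j)=\frac1{\pi_j}\sum_{\omega:i\to j}K(\omega)\,(e(\omega)-q^\ell)_+,$$
where the sum is over paths of all lengths. This is symmetric, by path reversal. Distinct ticks start at distinct times, so the first claimed inequality holds.

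For the second, apply (10) under $\mu^*$ together with Lemma 1(c):
$$\sum_{\omega:\,\omega_0=i}K(\omega)e(\omega)=\sum_tq^{t+1}\mathbb P_i(\text{tick at time }t)\ge\frac s{2\kappa}.$$
Since $e(\omega)\le q^{n+1}$, replacing $e(\omega)$ by $(e(\omega)-q^\ell)_+$ loses at most
$$\sum_{n\ge0}\min(q^{n+1},q^\ell)=\frac{s(A+1)}{(1+A/\ell)^\ell}\le\frac{s(A+1)}{(1+A/2)^2}\le\frac{4s}A=\frac s{4\kappa}.$$
What remains is at least $s/(4\kappa)=\delta\ell$. ■

## Appendix C: Proof of Lemma 3

Let $Z_t$ be the endpoint of the last tick of $X$ completed by time $t$, or $i$ if there is none. Define $Z'_t$ similarly. Given the joint past, the two chains tick independently at time $t$, with probabilities $a,a'\in[0,\frac12]$. These probabilities are zero before the respective starting times.

Put $L=K-I$, so that $LG_s=G_sL=G_s/s-I$. By reversibility, the conditional expectation of $\Gamma_s(Z_{t+1},Z'_{t+1})$ is $1/\pi_{Z'_t}$ times the $(Z_t,Z'_t)$ entry of
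$$(I+aL)G_s(I+a'L)=\Big(1+\frac as\Big)\Big(1+\frac{a'}s\Big)G_s-\Big(a+a'-aa'+\frac{aa'}s\Big)I-aa'K.$$
Entrywise, this is at most $e^{1/s}G_s-aI$. Hence
$$\mathbb E\Gamma_s(Z_{t+1},Z'_{t+1})\le e^{1/s}\,\mathbb E\Gamma_s(Z_t,Z'_t)-c_t,$$
where
$$c_t=\sum_j\mathbb P(X\text{ ticks from }j\text{ at time }t)\,\mathbb P(Z'_t=j)/\pi_j.$$
As $\Gamma_s\ge0$, telescoping gives $\sum_{t<n}c_t\le e^{n/s}\Gamma_s(i,i')$. If $X'$ ticks from $j$ at time $t$, then $Z'_t=j$. For $t\ge t_0\vee t_0'$ we may therefore apply Lemma 1(c) to both probabilities in $c_t$. ■

## Appendix D: Proof of Lemma 4

Let
$$F^k_t(j)=\pi_{i_k}\mathbb P(X_t=j\mid X_{t_k}=i_k)/\pi_j\qquad\text{for } t_k\le t<t_k+\ell_k,$$
and let $F^k_t=0$ at other times. Put $F=\sum_kF^k$. The quantity to be bounded is $\langle F,1_S\rangle$, so it suffices to show that $\|F\|_2\le C\kappa^2|E|^{1/2}$.

Let $\chi^k$ be the indicator of $[t_k-2\ell_k,t_k)\times\{i_k\}$, and let
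$$\phi^k_t(j)=1(t_k-\ell_k<t\le t_k)\,\pi_{i_k}\Gamma_{\ell_k}(j,i_k)/\ell_k.$$
Write $\chi$ and $\phi$ for the sums over $k$.

Suppose that $\ell_l\le\ell_k$ and $\langle F^k,F^l\rangle\ne0$. Then every $r\in(t_l-\ell_l,t_l]$ lies in $[t_k-2\ell_k,t_k+\ell_k)$. Apply Lemma 3 with time origin $r$, $s=\ell_l$ and $n=2\ell_l$. If $r\ge t_k$, first condition on the position of chain $k$ at time $r$. If $r<t_k$, that chain simply starts later, from $i_k$. Averaging the resulting bounds over $r$ gives
$$\langle F^k,F^l\rangle\le4e^2\kappa^2\langle F^k+\chi^k,\phi^l\rangle.$$
Summing over pairs,
$$\|F\|_2^2\le C\kappa^2\,(\|F\|_2+\|\chi\|_2)\,\|\phi\|_2.\tag{11}$$

For $f\ge0$ on $\mathbb Z\times\mathcal X$, let $f^*$ be its maximal function for $K$, acting in the space variable. Let $Hf(t,i)$ be the supremum of the averages of $f(\cdot,i)$ over intervals containing $t$. Both operations are bounded on $L^2$ with absolute constants, by (3) applied to $K$ and to the two time shifts.

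We have $G_sf/s\le f^*$, and the interval $[t_k-2\ell_k,t_k+\ell_k)$ contains $I_k$. Hence
$$\langle\chi^k,f\rangle\le3\langle1_{I_k\times\{i_k\}},Hf\rangle,\qquad\langle\phi^k,f\rangle\le3\langle1_{I_k\times\{i_k\}},H(f^*)\rangle.$$
Summing over $k$ and using disjointness and duality gives $\|\chi\|_2,\|\phi\|_2\le C|E|^{1/2}$. Now (11) yields the claim. ■

## Appendix E: Proof of Theorem 1

Let $D(\lambda)=|\{m<\lambda\}|$ and $\underline D(\lambda)=|\{\underline m<\lambda\}|$, these being subsets of $[0,T)\times\mathcal X$. Fix $\Lambda\ge8/\delta$, and put
$$M(\lambda)=\sum_{(t,j):\,m_t(j)<\Lambda\lambda}\nu_t(j).$$
We will show that, for all $\lambda>0$,
$$D(\lambda)\le\underline D(\lambda)+C\kappa^4\frac{M(\lambda)}\lambda+\frac{C\kappa^{10}}\Lambda D(8\lambda/\delta).\tag{12}$$
The idea is that the mass present at a state just before a period of low density must flow into other places of low density. The passage from (12) to (4) is the usual one in the theory of weights [CF74].

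**Runs.** For each $i$, consider the times $t\in[0,T)$ for which $m(\cdot,i)$ has average less than $\lambda$ on some interval $[t,r]\subset[0,T)$. Call the maximal intervals of such times the *runs* at $i$. The runs cover $\{m<\lambda\}$.

The average over a run $[a,b]$ is less than $\lambda$. Indeed, let $r$ be the largest time with $\sum_{t=a}^r(m_t(i)-\lambda)<0$. If $r<b$, then $r+1$ is in the run and $r$ could be increased. If $r>b$, then $\sum_{t=b+1}^r(m_t(i)-\lambda)\ge0$, because $b+1$ is in no run. Thus the sum over $[a,b]$ is negative.

It follows that the runs with $a=0$ lie in $\{\underline m<\lambda\}$. For any other run, the time $a-1$ is in no run, so
$$\sum_{a-1\le t<a-1+\sigma}m_t(i)\ge\lambda\sigma\qquad\text{for }1\le\sigma\le T-a+1.\tag{13}$$
Let $\ell=b-a+1$ and $n=\lceil\ell/2\rceil$. Call such a run *short* if $\delta n<4$, and *long* otherwise.

**Short runs.** Here $\ell<8/\delta$. By (13) and laziness, $m_a(i)\ge m_{a-1}(i)/2\ge\lambda/2$. Also $m_a(i)<\ell\lambda\le\Lambda\lambda$. The run has measure $\pi_i\ell\le16\nu_a(i)/(\delta\lambda)$. So the short runs have total measure at most $16M(\lambda)/(\delta\lambda)$.

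**Sources and targets of long runs.** For a long run let $J=[a,a+n)$. For each $r\in J$, the interval $[r,r+n)$ lies in the run. Lemma 2, the symmetry of $g_n$ and the inequalities $\nu_{t+1}\ge\nu_tP(\mu_t)$ give
$$\sum_jg_n(i,j)\pi_jm_r(j)\le\sum_{r\le t<r+n}m_t(i)\le2n\lambda.$$
Let $\mathcal T$ be the set of states $j$ such that $m(\cdot,j)$ has average at most $4\lambda/\delta$ over $J$. Averaging the last display over $r\in J$ and using Markov's inequality gives $\sum_{j\notin\mathcal T}g_n(i,j)\pi_j\le\delta n/2$. Hence
$$\sum_{j\in\mathcal T}g_n(i,j)\pi_j\ge\delta n/2.$$

Put $\sigma=\lfloor\delta n/4\rfloor\ge\delta n/8$. Call $[a-1,a-1+\sigma)\times\{i\}$ the *source* of the run and $J\times\mathcal T$ its *target*. Start the controlled chain from any point $(t,i)$ of the source. By Lemma 2 it spends expected time at least $\delta n/2$ in $\mathcal T$ during $[t,t+n)$. At most $\sigma$ of these times lie outside $J$. So its expected time in the target during $[t,t+n)$ is at least $\delta n/4$.

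**The exceptional set.** Let $S$ be the set of points that lie in some target and satisfy $m\ge\Lambda\lambda$. In any one of the segments $J\times\{j\}$, $j\in\mathcal T$, the fraction of points in $S$ is at most $4/(\delta\Lambda)$, while at least half the points have $m<8\lambda/\delta$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Applying this at each $j$ gives
$$|S|\le\frac{16}{\delta\Lambda}D(8\lambda/\delta).\tag{14}$$

Call a long run *bad* if, from some point $(t,i)$ of its source, the expected time in $S$ during $[t,t+n)$ exceeds $\delta n/8$. Otherwise call it *good*. The segments $[a-1,b]\times\{i\}$ are disjoint and contain the respective sources. If $\beta_0$ is the total measure of the bad runs, Lemma 4 therefore gives
$$\delta\beta_0/16\le C\kappa^2(2\beta_0|S|)^{1/2}.$$
By (14),
$$\beta_0\le C\kappa^4\delta^{-2}|S|\le C\kappa^{10}\Lambda^{-1}D(8\lambda/\delta).$$

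**Good runs.** Define $(Qf)_t=P(\mu_t)f_{t+1}$ for $t<T-1$, and $(Qf)_{T-1}=0$. This operator contracts $L^1$ and $L^\infty$ of the measure $\nu(t,j)=\nu_t(j)$. Let $f$ be the indicator of $\{m<\Lambda\lambda\}$.

From each point of the source of a good run, the chain spends expected time at least $\delta n/8$ in the target and outside $S$. So the maximal function of $f$ for $Q$ is at least $\delta/8$ on the source. By (3), these sources have total $\nu$-measure at most $8M(\lambda)/\delta$.

On the other hand, by (13) each source has $\nu$-measure at least $\pi_i\lambda\sigma\ge\pi_i\lambda\delta\ell/16$. So the good runs have total measure at most $128M(\lambda)/(\delta^2\lambda)$. Adding the four contributions proves (12).

**Integration.** Let $\Phi$ and $\underline\Phi$ be the sums on the left and right of (4). Both are finite. Integrate (12) against $\alpha\lambda^{-\alpha-1}d\lambda$ over $\lambda>\varepsilon$. For $x\ge0$ we have
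$$x\int_{\varepsilon\vee(x/\Lambda)}^\infty\alpha\lambda^{-\alpha-2}\,d\lambda\le\alpha\Lambda^{1+\alpha}(x\vee\varepsilon)^{-\alpha}.$$
Therefore
$$\Phi\le\underline\Phi+C\Big(\kappa^4\alpha\Lambda^{1+\alpha}+\frac{\kappa^{10}}\Lambda(8/\delta)^\alpha\Big)\Phi.$$
Take $\Lambda=C_1\kappa^{10}$ with $C_1$ large, and then $\alpha=c_0\kappa^{-14}$ with $c_0$ small. Then $\Lambda^\alpha\le2$ and $(8/\delta)^\alpha\le2$, and the coefficient of $\Phi$ on the right is at most $\frac12$. This proves (4), for every sufficiently small $c_0$. ■

## Appendix F: Proof of Theorem 2

We may assume that the strategy is Markov. Let $m_t(i)=\mathbb P(X_t=i)/\pi_i$, so that $\kappa^{-1}\le m_0\le\kappa$. Averaging Lemma 3, with $s=n=T$, over the initial states gives
$$\sum_{t<T}\sum_i\pi_im_t(i)^2\le4e\kappa^2\sum_i\pi_im_0(i)(G_Tm_0)(i)\le4e\kappa^3T.$$
Changing the reference measure to $\pi^0$ costs a factor $\kappa$. This gives the first bound in (6).

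By Lemma 2 and symmetry, $\underline m\ge\delta/\kappa$. Let $\varepsilon\to0$ in (4) and change the reference measure. The second average in (6) is then at most $2\kappa^{1+\alpha}(\kappa/\delta)^\alpha$. This is at most $3\kappa$ when $c_0$ is small.

Let $J$ be the middle term of (7). Its upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, note that $f\le(fd)^{\alpha/(1+\alpha)}d^{-\alpha/(1+\alpha)}$. Hölder's inequality gives $\bar f\le J^{\alpha/(1+\alpha)}(3\kappa)^{1/(1+\alpha)}$. ■

## Appendix G: Proof of Theorem 3

Constants in this appendix depend only on $\kappa$. We use two standard facts [LP17, Secs. 4.5 and 12.2]. The total variation distance of $P(\mu^0)^t(i,\cdot)$ from equilibrium is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$, and the spectral gap of $P(\mu^0)$ is at least $1/(2t_{\rm mix})$. By Lemma 1(a) and comparison of Dirichlet forms, every $P(\mu)$ has gap at least $c/t_{\rm mix}$.

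We first control time averages. This step uses the link between mixing and hitting times of large sets, in the manner of [BHP17]. Suppose that the complement of $\mathcal G\subset\mathcal X$ has $\pi(\mu^0)$-measure at most $\delta/4$, and let $\ell_0=\lceil8t_{\rm mix}/\delta\rceil$. Under $\mu^0$, the expected time outside $\mathcal G$ during $[0,\ell_0)$ is at most
$$\delta\ell_0/4+2t_{\rm mix}\le\delta\ell_0/2.$$
By Lemma 2, $\sum_{j\in\mathcal G}g_{\ell_0}(i,j)\pi_j\ge\delta\ell_0/2$ for every $i$. So under any strategy the chain hits $\mathcal G$ within $\ell_0$ steps with probability at least $\delta/2$. Its mean hitting time is at most $Ct_{\rm mix}$.

Fix an initial state $i$ and a Markov strategy. Let $s>1$ and $q=1-1/s$, and put $\xi_j=s^{-1}\sum_tq^t\mathbb P_i(X_t=j)$. Choose $\mu(u|j)$ proportional to the discounted frequency of $(j,u)$. Then $\xi$ is the $i$th row of $R=s^{-1}(I-qP(\mu))^{-1}$.

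Let $|f|\le1$ have mean zero under $\pi(\mu)$. The gap bound gives $\|Rf\|_{L^2(\pi(\mu))}\le Ct_{\rm mix}/s$. By Chebyshev's inequality, the hitting time bound applies to $\mathcal G=\{|Rf|\le C't_{\rm mix}/s\}$ when $C'$ is large. Stopping at $\mathcal G$ gives $|Rf(i)|\le Ct_{\rm mix}/s$. Thus
$$\|\xi-\pi(\mu)\|_{TV}\le Ct_{\rm mix}/s.$$

For a large integer $A$, take $s=At_{\rm mix}$, $\ell=As$ and $T=A\ell$. Times $t\ge\ell$ contribute mass $q^\ell\le1/A$ to $\xi$. Hence the set
$$N=\Big\{j:\ \frac1s\sum_{t<\ell}\mathbb P_i(X_t=j)<\frac{\pi_j(\mu)}2\Big\}$$
has $\pi(N)\le C/A$. So (5) applies to the density $m$ of the chain, with $b=1/(2\kappa A^2)$. Choose $A$, and then $\varepsilon\in(0,1)$, depending only on $\kappa$, so that the right side of (5) is at most $\frac14$.

For any two initial states, both densities now exceed $\varepsilon$ on a set of measure at least $T/2$. At some time before $T$ the two laws therefore have common mass at least $\varepsilon/2$. So their total variation distance at time $T$ is at most $1-\varepsilon/2$. Applying this to successive intervals of length $T$ proves (a).

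For (b), let $V_0=0$ and $\Delta_n=V_{n+1}-V_n$. If $\bar\mu_n$ attains the maximum in the recursion for $V_{n+1}$, then
$$P(\bar\mu_{n-1})\Delta_{n-1}\le\Delta_n\le P(\bar\mu_n)\Delta_{n-1}.$$
Randomizing at each state gives $\Delta_n=P(\mu_n)\Delta_{n-1}$ for some $\mu_n\in\mathcal M$. Thus the intervals $[\min\Delta_n,\max\Delta_n]$ are nested, and by (a) their lengths are at most $2e^{-n/(Ct_{\rm mix})}$. Their common point is $\lim V_n/n=\beta$. Summing $\Delta_n-\beta$ shows that $V_n-n\beta$ converges at the stated rate. Passing to the limit in the recursion shows that the limit solves the dynamic programming equation. ■

## Appendix H: Proof of Theorem 4

Constants may now depend on the data listed in the theorem. Write $P_t=I+\theta_t(P-I)$, so that (8) reads $v_t=P_tv_{t+1}$. We first prove a growth estimate.

**Claim.** *For each $\eta\in(0,1)$ there are $c>0$ and $R_0\ge1$ with the following property. Let $R\ge R_0$ and $\eta R^w\le T\le R^w/\eta$. Suppose that $v$ solves (8) on $[0,T)\times B(x,4R)$ and is nonnegative on $[0,T]\times B(x,4R+1)$. Suppose also that $v\ge1$ on a set $E\subset[0,T)\times B(x,R)$ with $|E|\ge\eta T\pi(B(x,R))$. Then $v_0\ge c$ on $B(x,R)$.*

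We reduce this to a finite RMDP by a variant of Doob's transform. Let $B=B(x,2R)$, $f=1_{B(x,R)}$ and $n=\lceil R^w\rceil$. By (V) and (H), $P_B^nf\ge c_1f$ for some $c_1\in(0,1)$. Put
$$\varphi=\frac1n\sum_{k<n}c_1^{-k/n}P_B^kf,$$
extended by zero outside $B$. For large $R$ we have $0<\varphi\le C$ on $B$. By (H), $\varphi\ge c$ on $B(x,R)$. Shifting the sum shows that $P\varphi\ge c_1^{1/n}\varphi$ on $B$. Since $1-p_{ii}\ge p_0$, it follows that
$$\bar\varphi_i:=\frac{\sum_{j\ne i}p_{ij}\varphi_j}{1-p_{ii}}\ge\gamma\varphi_i\quad(i\in B),\qquad\text{where }\gamma=1-C/R^w.$$

Define a TPM on $B$ by $\hat p_{ii}=p_{ii}$ and $\hat p_{ij}=p_{ij}\varphi_j/\bar\varphi_i$ for $j\ne i$. It is lazy, irreducible, and reversible with respect to the weights $\pi_i\varphi_i\bar\varphi_i$. The matrices $\hat P_t=I+\theta_t(\hat P-I)$ come from a Markov strategy in the speed control problem with speeds $1/\kappa$ and $1$. This RMDP has spread at most $\kappa^2$. The distribution $\pi'$ that Lemma 1 assigns to it satisfies
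$$\pi'_j\le C\frac{\pi_j\varphi_j}{\pi(B)}\ \text{ on }B,\qquad\pi'_j\ge c\frac{\pi_j}{\pi(B)}\ \text{ on }B(x,R).\tag{15}$$

Start the chain with TPMs $P_t$ from $i_0\in B(x,R)$. Let $q_t(j)$ be the probability that it is at $j$ at time $t$ and has not left $B(x,4R)$. For $i,j\in B$ we have $P_t(i,j)\varphi_j\ge\gamma\varphi_i\hat P_t(i,j)$. So the measures $\nu_t(j)=\gamma^{-t}\varphi_jq_t(j)$ on $B$ satisfy $\nu_{t+1}\ge\nu_t\hat P_t$.

Fix $a\in(0,1)$, and let $\ell=\lceil aT\rceil$ and $n'=\lfloor\ell/(2\kappa)\rfloor$. Realize the chain by making the next step of a $P$-chain whenever an independent uniform variable is at most $\theta_t(X_t)$. For large $R$, with probability at least $\frac12$, at least $n'$ of the first $\ell$ uniform variables are at most $1/\kappa$. This event is independent of the $P$-chain. Hence, by (V) and (H), for every $j\in B$,
$$\sum_{t<\ell}q_t(j)\ge\frac12\sum_{n'/2\le k<n'}P^k_{B(x,4R)}(i_0,j)\ge c(a,\eta)\,T\frac{\pi_j}{\pi(B)}.$$

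By (15), inequality (5) applies to $m=\nu/\pi'$, with $N$ empty and $b=b(a,\eta)>0$. The set $E$ has measure at least $c\eta T$ with respect to $\pi'$, where $c$ does not depend on $a$. Choose $a$, and then $\varepsilon$, so small that $m>\varepsilon$ on at least half of $E$ in this measure. Since $\gamma^{-T}\varphi\le C(\eta)$, we obtain $\sum_{(t,j)\in E}q_t(j)\ge c(\eta)T$.

Finally, $v_0(i_0)\ge\sum_jq_t(j)v_t(j)$ for every $t<T$. Averaging over $t$ proves the claim.

The remaining argument is the standard one of [KS80]. Following a single path gives
$$v_t(i)\ge(p_0/\kappa)^nv_{t+n}(j)\tag{16}$$
whenever $i$ and $j$ are joined by a path of length at most $n$ in the region where (8) holds. This proves the theorem for bounded $R$. Let $R$ be large. By scaling, it suffices to bound $v_t(j)$ when $v_0(i)\le1$ for some $i\in B(x,R)$.

Let $\Omega=[R^w,3R^w]\times B(x,2R)$, and let $(t,y)\in\Omega$. For $R_0\le\rho\le R/2$ put $T_\rho=\lceil\rho^w\rceil$ and
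$$Q^+_\rho=[t,t+T_\rho)\times B(y,\rho),\qquad Q^-_\rho=[t-2T_\rho,t-T_\rho]\times B(y,\rho).$$
Apply the claim with shifted time origins and one fixed $\eta$, determined by $w$ and (V). We obtain the following.

- If $v\ge M$ on half of $Q^+_\rho$, then $v\ge cM$ on $Q^-_\rho$.
- If $\rho\le R/4$ and $v\ge M$ on $Q^-_\rho$, then $v\ge cM$ on $Q^-_{2\rho}$.
- If $\rho>R/4$ and $v\ge M$ on $Q^-_\rho$, then $v_0\ge cM$ on $B(x,3R)$.

By (16), also $v\ge cv_t(y)$ on $Q^-_{R_0}$. Chaining these statements gives constants $C_2,\zeta>0$ with two properties. First, $v_t(y)\le C_2(R/R_0)^\zeta$. Second, if $v\ge M/2$ on half of $Q^+_\rho$, then $M<C_2(R/\rho)^\zeta$.

Suppose that $M=v_t(y)$ is large, and define $\rho$ by $M=C_2(R/\rho)^\zeta$. Then $R_0\le\rho\le R/2$, and $v<M/2$ on at least half of $Q^+_\rho$. Let $M'\ge M$ be the maximum of $v$ over $[t,t+T_\rho]\times B(y,4\rho+1)$. The claim, applied to $M'-v$, gives $M'\ge(1+c)M$.

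Move to a point where $M'$ is attained, and repeat. The radii decrease geometrically, and their sum is at most $CRM^{-1/\zeta}$. The total advance in time is at most $CR^wM^{-1/\zeta}$. If we begin in $[R^w,2R^w]\times B(x,R)$ with $M$ above a large constant, all these points stay in the finite set $\Omega$ while their values tend to infinity. This contradiction proves the theorem. ■
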